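# Limitations of radial networks with arbitrary centers and widths representing finite mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** Output weights of shallow networks with isotropic Gaussian units of height one, each with its own center and width, are studied on finite domains. Let $X$ be any set of $m$ points in $\mathbb R^d$, and let $f$ be chosen uniformly either from the functions on $X$ of Euclidean norm $\sqrt m$ or from the $\pm1$-valued ones. It is proven that, with probability exponentially close to one, every network which reduces the squared error on $f$ by a fixed fraction has output weights of $l_1$-norm $\Omega(m/(\sqrt d\,\ln^2 2d))$. As the norm $m$ suffices to tabulate $f$, the order is exact in each fixed dimension. For all $m\ge d$, domains are constructed on which the bound is attained up to a factor $O(\ln^2 2d)$. When the centers lie in $X$, the lower bound $\Omega(m/\ln^2 2m)$ holds in every dimension. The earlier probabilistic bound, for one kernel with centers in $X$, was of order $\sqrt{m/\ln m}$. The main tool is a maximal inequality which controls Gaussian kernel matrices of all widths on a single large subspace.

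**Keywords** Shallow networks · Variational norms · Gaussian units with variable widths · Functions on finite domains · Maximal inequalities

## 1 Introduction

A network whose output weights have a large $l_1$-norm contains many units or some large weights. The least such norm needed to represent a function is its variation with respect to the dictionary of units. Lower bounds on variation therefore show which tasks a given type of unit handles inefficiently.

Kůrková [9] derived such bounds for random real-valued functions on a domain of size $m$, extending results on binary classification from [10, 11]. Her argument estimates the correlation of a random function with one unit and takes a union bound over a finite dictionary. For the $m$ kernel units used in support vector machines, it shows that the variation is at least $b$ with probability at least $1-2m\,e^{-m/(2b^2)}$. This is informative for $b$ up to the order $\sqrt{m/\ln m}$.

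For perceptrons on the Boolean cube, the exponent $1/2$ obtained by this method is correct, as the Walsh expansion shows (cf. [12]). For kernel units it leaves a quadratic gap, since the obvious construction with one narrow unit at each point costs $m$. The method also does not directly cover the infinite dictionaries of radial-basis-function networks, in which centers and widths are trained.

Stronger bounds are known for special functions. Parity is hard for Gaussian networks of a fixed width [2, 10]. On general domains, hard functions come from discrepancy theory: a $\pm1$-valued function whose inner products with all units are at most $\Delta$ in absolute value has variation at least $m/\Delta$. For Gaussians of *one* width and arbitrary centers, following [17], Phillips and Tai [18] obtained $\Delta=O(\sqrt{d\ln m})$ and showed that the factor $\sqrt d$ is needed. Tai [22] removed the dependence on $m$ for fixed $d$; see also [3]. These results give one hard function for one width.

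For all widths together, the general bound known to us passes through the discrepancy of balls [6, 14]. For fixed $d$, it gives a function with variation about $m^{1/2+1/(2d)}$. On the whole of $\mathbb R^d$, variation with respect to all Gaussians is the norm of Meyer's bump algebra [16]. It is equivalent to a Besov norm, with constants depending on $d$. Such methods may reach the fixed-dimensional case of our result. Our main concern is the dependence on $d$, which matters on domains such as the Boolean cube.

In this paper, we close the gap up to logarithmic factors. On every domain of $m$ points in $\mathbb R^d$, almost all functions of norm $\sqrt m$ have variation $\Omega(m/(\sqrt d\ln^2 2d))$ with respect to isotropic Gaussians of all centers and widths. For centers in the domain, the bound is $\Omega(m/\ln^2 2m)$. Both bounds hold even for weak approximation. For $m\ge d$, there are domains on which all functions of norm $\sqrt m$ have variation at most $6m/\sqrt d$ when the centers are free. Isotropy is essential: with a separate width for each coordinate, the typical variation on the Boolean cube is $O(m^{0.95})$.

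The proof does not use the correlation of the target with a unit, which can be large. We first discard a subspace of small dimension, chosen so that all units of all widths have short projections on its complement. This is a weak-type maximal inequality for a heat semigroup acting on matrices. Its time-averaged form is due to Yeadon [23], and $L_p$-versions with $p>1$ are due to Junge and Xu [7]. Direct comparison with time averages, as used by Stein and Strömberg [21], loses a power of $d$. We reduce this loss to a power of $\ln 2d$ by using a log-determinant as a potential. We claim no novelty for scalar analogues of this inequality.

The paper is organized as follows. Section 2 fixes notation and treats a single kernel. Section 3 proves the maximal inequality. In Sect. 4, the infinite dictionaries are replaced by finite ones. Section 5 contains the lower bounds and Sect. 6 the constructions. Section 7 is a discussion.

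## 2 Preliminaries

Let $X\subset\mathbb R^d$ with $\operatorname{card}X=m$. We identify the space $\mathcal F(X)$ of real-valued functions on $X$ with $\mathbb R^m$. It carries the Euclidean inner product, the Euclidean norm $\|\cdot\|$, and the $l_1$-norm $\|\cdot\|_1$. By $C$ and in $O(\cdot)$ we denote absolute constants.

For a bounded set $\mathcal G\subset\mathcal F(X)$, put $B_{\mathcal G}=\operatorname{cl}\operatorname{conv}(\mathcal G\cup-\mathcal G)$. The *$\mathcal G$-variation* of $f$ is
$$\|f\|_{\mathcal G}=\inf\{c>0\mid f\in cB_{\mathcal G}\}.$$
A network $\phi=\sum_iw_ig_i$ with $g_i\in\mathcal G$ satisfies $\|\phi\|_{\mathcal G}\le\|w\|_1$. Likewise, an integral of elements of $\mathcal G$ against a signed measure has variation at most the total variation of the measure.

A *Gaussian unit* with center $u$ and width parameter $a>0$ is $\gamma_{a,u}(x)=e^{-a\|x-u\|^2}$. We study two dictionaries of functions on $X$,
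$$G=\{\gamma_{a,u}\mid a>0,\ u\in\mathbb R^d\},\qquad G_0=\{\gamma_{a,u}\mid a>0,\ u\in X\}.$$
For $u\in X$, the unit $\gamma_{a,u}$ tends to the indicator of $u$ as $a\to\infty$. Hence
$$\|f\|_G\le\|f\|_{G_0}\le\|f\|_1\le\sqrt m\,\|f\|.\tag{1}$$

By a *random function* we mean $f$ distributed uniformly either on the sphere of radius $\sqrt m$ in $\mathcal F(X)$ or on $\{-1,1\}^X$. In both cases $\|f\|^2=m$ and $\mathbb E ff^T=I$. Comparing moments with those of the normal law gives, for $z\neq0$ and $t>0$,
$$\operatorname{Prob}(\langle f,z\rangle\ge t)\le e^{-t^2/(2\|z\|^2)}.\tag{2}$$

Let $K_a$ be the matrix $(e^{-a\|x-y\|^2})_{x,y\in X}$. For $h\in\mathcal F(X)$,
$$\langle h,K_ah\rangle=(4\pi a)^{-d/2}\int_{\mathbb R^d}e^{-\|\xi\|^2/(4a)}\Big|\sum_{x\in X}h(x)e^{i\xi\cdot x}\Big|^2d\xi.\tag{3}$$
Thus $K_a$ is positive semidefinite, and $a^{d/2}\langle h,K_ah\rangle$ is nondecreasing in $a$. The Cauchy–Schwarz inequality in the same Fourier representation gives
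$$\langle h,\gamma_{a,u}\rangle^2\le\langle h,K_ah\rangle\qquad\text{for all }u\in\mathbb R^d.\tag{4}$$

We write $A\succeq B$ when $A-B$ is positive semidefinite, and $A\circ B$ for the entrywise product. By Schur's theorem, $A\circ B\succeq0$ whenever $A,B\succeq0$.

For one kernel with centers in the domain, an elementary volume estimate already gives the order $m$.

**Proposition 1** *Let $K$ be a symmetric positive semidefinite kernel with $K(x,x)\le1$, let $\mathcal G=\{K(\cdot,u)\mid u\in X\}$, and let $f$ be uniform on the sphere of radius $\sqrt m$. Then $\operatorname{Prob}(\|f\|_{\mathcal G}\le b)\le(eb/m)^m$ for all $b>0$.*

*Proof* By Hadamard's inequality, the kernel matrix has determinant at most 1. So $bB_{\mathcal G}$ has volume at most $(2b)^m/m!\le(2eb/m)^m$. This set contains the cone joining $0$ to its intersection with the sphere. The ball of radius $\sqrt m$ contains $[-1,1]^m$, so its volume is at least $2^m$. □

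This argument fails when units have different widths, because their values no longer form a Gram matrix.

## 3 Kernel matrices of all widths

As $K_a$ has trace $m$, at most $\theta m$ of its eigenvalues exceed $1/\theta$. The corresponding eigenvectors depend on $a$. We show that one subspace nevertheless serves all widths.

**Theorem 1** *Let $X\subset\mathbb R^d$ with $\operatorname{card}X=m$, $\theta\in(0,1)$, $L=\lceil\log_22d\rceil$, and $\Lambda=11000\,L^3/\theta$. There is a subspace $V\subseteq\mathcal F(X)$ of codimension at most $\theta m$ such that*
$$\langle h,K_ah\rangle\le\Lambda\|h\|^2\qquad\text{for all }h\in V\text{ and all }a>0.$$

We first treat the averages
$$M_t=\int_0^\infty e^{-s}K_{st}\,ds=\Big(\frac1{1+t\|x-y\|^2}\Big)_{x,y\in X}.$$
The following lemma is a resolvent form of Yeadon's inequality [23]. We prove it by a matrix version of the obstacle problem which describes the divisible sandpile [13].

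**Lemma 1** *For every $\lambda>1$ there is a subspace of codimension at most $m/\lambda$ on which $\langle h,M_th\rangle\le\lambda\|h\|^2$ for all $t>0$.*

*Proof* Let $N_{xy}=\|x-y\|^2$, and let $J$ be the all-ones matrix. Over real symmetric matrices $U\succeq0$, minimize
$$\sum_{x\ne y}\big(\tfrac12N_{xy}U_{xy}^2-U_{xy}\big)+(\lambda-1)\operatorname{tr}U.$$
The sum is bounded below and the trace controls the norm of $U$, so a minimizer $U$ exists. The gradient at $U$ is
$$S=N\circ U-J+\lambda I.$$
Optimality gives $S\succeq0$ and $\operatorname{tr}(SU)=0$, hence $SU=0$.

Let $Q$ be the orthogonal projection onto the range of $U$. Since $K_a\circ U\succeq0$,
$$\operatorname{tr}(Q(K_a\circ U))\le\operatorname{tr}(K_a\circ U)=\operatorname{tr}U=\operatorname{tr}(QU).$$
Equality holds in the limit $a\to0$, and differentiating there gives $\operatorname{tr}(Q(N\circ U))\ge0$. From $\operatorname{tr}(QS)=0$ we now obtain
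$$\lambda\operatorname{rank}U\le\operatorname{tr}(QJ)\le m.$$

Finally, $M_t\succeq0$ and $M_t\circ N=(J-M_t)/t$. Therefore
$$0\preceq M_t\circ S=\frac{U-M_t\circ U}{t}-M_t+\lambda I\preceq\frac Ut-M_t+\lambda I.$$
So the kernel of $U$ has the required properties. □

To compare individual widths, put
$$A_a=I+K_a/\lambda,\qquad\Phi(a)=\ln\det A_a.$$
Then $0\le\Phi(a)\le\operatorname{tr}K_a/\lambda=m/\lambda$. The next lemma shows that $A_a$ can change in many directions only if $\Phi$ grows. It is a log-determinant counterpart of the entropy-gain inequality for unital channels from [4].

**Lemma 2** *The function $\Phi$ is nondecreasing. For $0<s<t$ and $0<\varepsilon\le1$, there is a subspace of $\mathcal F(X)$ of codimension at most $6(\Phi(t)-\Phi(s))/\varepsilon^2$ on which*
$$e^{-2\varepsilon}\langle h,A_th\rangle\le\langle h,A_sh\rangle\le e^{2\varepsilon}\langle h,A_th\rangle.$$

*Proof* For positive definite Hermitian matrices $A,B$, let $\kappa_1,\dots,\kappa_m>0$ be the eigenvalues of $B^{-1}A$, and put
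$$\Delta(A,B)=\operatorname{tr}(B^{-1}A)-\ln\det(B^{-1}A)-m=\sum_i(\kappa_i-1-\ln\kappa_i)\ge0.$$
Each index with $|\ln\kappa_i|>\varepsilon$ contributes at least $\varepsilon^2/3$. Diagonalize the two forms simultaneously and omit these indices. This gives a complex subspace of codimension at most $3\Delta(A,B)/\varepsilon^2$ on which the forms agree within a factor $e^{\varepsilon}$.

Let $r=(s+t)/2$, let $\xi$ be centered normal with covariance $(t-s)I$, and let $W$ be the diagonal unitary matrix with entries $e^{i\xi\cdot x}$. We have $\mathbb Ee^{\pm i\xi\cdot(x-y)}=e^{-(t-s)\|x-y\|^2/2}$, and so
$$\mathbb E\,WA_sW^*=A_r,\qquad\mathbb E\,W^*A_rW=A_t.$$
For the random matrix $B=W^*A_rW$, it follows that
$$\mathbb E\operatorname{tr}(B^{-1}A_s)=m,\qquad\mathbb E\operatorname{tr}(A_t^{-1}B)=m,\qquad\det B=\det A_r.$$
Consequently
$$\mathbb E\big[\Delta(A_s,B)+\Delta(B,A_t)\big]=\Phi(t)-\Phi(s).$$
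This proves monotonicity. Fix $\xi$ for which the bracket is at most its expectation, and intersect the subspaces for the pairs $(A_s,B)$ and $(B,A_t)$. Restricting to real vectors at most doubles the codimension. □

*Proof of Theorem 1* Take $\lambda=13L^3/\theta$. We chain Lemma 2 over dyadic intervals, as in the Rademacher–Menshov inequality.

For $j\in\mathbb Z$ and $l=0,\dots,L$, divide $[2^j,2^{j+1}]$ into $2^l$ equal intervals. Apply Lemma 2 with $\varepsilon=1/L$ to each of them. For fixed $l$, these intervals tile $(0,\infty)$, so their increments of $\Phi$ sum to at most $m/\lambda$. Let $V$ be the intersection of all the resulting subspaces with the subspace from Lemma 1. Its codimension is at most
$$\big(6L^2(L+1)+1\big)m/\lambda\le\theta m.$$

Fix $h\in V$ and $j\in\mathbb Z$, and put $q(a)=\langle h,A_ah\rangle$. Each grid point $2^j(1+i2^{-L})$, $0\le i\le2^L$, is reached from $2^j$ by crossing at most $L$ of our intervals. So its value of $q$ is within a factor $e^2$ of $q(2^j)$.

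Consecutive grid points have ratio at most $1+1/(2d)$, and $a^{d/2}q(a)$ is nondecreasing by (3). Hence $q(a)$ is within a factor $e^{9/4}$ of $q(2^j)$ for every $a\in[2^j,2^{j+1}]$. On this interval we thus have $\max q\le e^{9/2}\min q$. By Lemma 1,
$$(e^{-1}-e^{-2})\min q\le\int_0^\infty e^{-s}q(2^js)\,ds=\|h\|^2+\frac{\langle h,M_{2^j}h\rangle}{\lambda}\le2\|h\|^2.$$
Therefore $\max q\le775\|h\|^2$, and $\langle h,K_ah\rangle\le775\lambda\|h\|^2\le\Lambda\|h\|^2$. □

Let $P$ be the orthogonal projection onto $V$. By (4) and Theorem 1, every unit has a projection of norm at most $\sqrt\Lambda$. By convexity,
$$\|P\phi\|\le\sqrt\Lambda\,\|\phi\|_G\qquad\text{for all }\phi\in\mathcal F(X).\tag{5}$$
Before projection, a unit can have norm close to $\sqrt m$.

## 4 Reduction to finite dictionaries

The distances in $X$ may range over many scales. Still, $G$ can be replaced by a finite dictionary whose size is linear in $m$.

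**Theorem 2** *Let $X\subset\mathbb R^d$ with $\operatorname{card}X=m$. There are sets $H\subset B_G$ and $H_0\subset B_{G_0}$ such that*
$$\operatorname{card}H\le m(2d)^{Cd},\quad B_G\subseteq3B_H,\qquad\operatorname{card}H_0\le2m^2,\quad B_{G_0}\subseteq3B_{H_0}.$$

The proof uses three lemmas, in which errors are measured by $G$-variation itself.

**Lemma 3** *If $a\le a'\le a\big(1+\frac1{12d^2}\big)$ and $\|u-u'\|\le\frac1{12\sqrt{ad}}$, then $\|\gamma_{a,u}-\gamma_{a',u'}\|_G\le1/2$.*

*Proof* Let $a^*=a(1+1/d)$. Convolution of Gaussians gives
$$\gamma_{a,u}=(a^*/a)^{d/2}\int\gamma_{a^*,z}\,p(z)\,dz,\qquad\gamma_{a',u'}=(a^*/a')^{d/2}\int\gamma_{a^*,z}\,p'(z)\,dz.$$
Here $p,p'$ are normal densities with means $u,u'$ and covariances $\sigma^2I$, $\kappa\sigma^2I$, where
$$\sigma^2=\frac1{2a(d+1)},\qquad0\le1-\kappa=(d+1)(1-a/a')\le\frac1{6d}.$$
The Kullback–Leibler divergence of $p'$ from $p$ is
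$$\frac d2(\kappa-1-\ln\kappa)+\frac{\|u-u'\|^2}{2\sigma^2}\le\frac1{72}+\frac1{72}.$$
By Pinsker's inequality, $\|p-p'\|_{L^1}\le1/4$. The two prefactors are at most $\sqrt e$ and differ by at most $\sqrt e/24$. So the variation of the difference is at most $\sqrt e\,(1/4+1/24)<1/2$. □

The next lemma is the representation by Bessel potentials used in [8]. In it, $\nabla^2$ denotes the Laplacian.

**Lemma 4** *Let $\psi$ be a Schwartz function on $\mathbb R^d$, $y\in\mathbb R^d$, and $r>0$. The function $x\mapsto\psi((x-y)/r)$ on $X$ has $G$-variation at most*
$$\|(1-\nabla^2)^d\psi\|_{L^1}\le(d+1)^d\max_{|\alpha|\le2d}\|\partial^\alpha\psi\|_{L^1}.$$

*Proof* The family of Gaussian units is invariant under translations and dilations, so we may take $y=0$ and $r=1$. We have $\psi=\beta*(1-\nabla^2)^d\psi$, where
$$\beta(x)=\frac1{\Gamma(d)}\int_0^\infty t^{d-1}e^{-t}(4\pi t)^{-d/2}e^{-\|x\|^2/(4t)}\,dt.$$
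This is a mixture of Gaussian units of total mass $(4\pi)^{-d/2}\Gamma(d/2)/\Gamma(d)\le1$. □

Call a nonempty set $Y\subseteq X$ a *cluster* if $\operatorname{diam}Y<\operatorname{dist}(Y,X\setminus Y)$. Two clusters are nested or disjoint. Indeed, points $z\in Y\cap Y'$, $y\in Y\setminus Y'$ and $y'\in Y'\setminus Y$ would give $\|y-z\|<\|y'-z\|<\|y-z\|$. Hence there are fewer than $2m$ clusters.

For a sufficiently large absolute constant $C_1$, put
$$R=C_1d,\qquad\rho=3R\sqrt d,\qquad\delta=(2d)^{-C_1d}.$$
Call a unit $\gamma_{a,u}$, with $r=a^{-1/2}$, *crowded* if the set $\{x\in X\mid\|x-u\|\le\rho r\}$ contains two points at distance greater than $\delta r$.

**Lemma 5** *If a unit $g$ is not crowded, then $\|g-t1_Y\|_G\le1/2$ for some cluster $Y$ and some $t\in[0,1]$.*

*Proof* After translation and dilation, $g(x)=e^{-\|x\|^2}$. Let $Y=\{x\in X\mid\|x\|\le\rho\}$.

Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ which equals 1 on $[-1,1]$, vanishes outside $[-2,2]$, and satisfies $|\chi_0^{(k)}|\le(Ck)^{2k}$ for $k\ge1$. The usual construction from $e^{-1/t}$ has these properties. Put $\chi(x)=\prod_i\chi_0(x_i)$ and $\tilde g(x)=g(x)\chi(x/R)$.

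For $|\alpha|\le2d$ we have $|\partial^\alpha\chi|\le(2d)^{O(d)}$. Cramér's bound on Hermite functions gives $|\partial^\alpha g(x)|\le(2d)^{O(d)}e^{-\|x\|^2/2}$. By the Leibniz rule, the latter estimate also holds for $\tilde g$ and $g-\tilde g$. The implied constants do not depend on $C_1$.

As $g-\tilde g$ vanishes for $\|x\|\le R$, Lemma 4 yields
$$\|g-\tilde g\|_G\le(2d)^{O(d)}e^{-R^2/4}\le1/4$$
when $C_1$ is large. If $\tilde g$ vanishes on $X$, we take $t=0$ and any cluster.

Otherwise there is $y\in X$ with $\|y\|\le2R\sqrt d$. All points of $Y$ are within $\delta$ of $y$, and all other points of $X$ are at distance at least $R\sqrt d$ from $y$. So $Y$ is a cluster, and $\chi((x-y)/\delta)=1_Y(x)$ on $X$. Moreover, $\tilde g$ vanishes on $X\setminus Y$. With $t=\tilde g(y)$, we therefore have on $X$
$$\tilde g(x)-t1_Y(x)=\psi\big((x-y)/\delta\big),\qquad\psi(z)=\big(\tilde g(y+\delta z)-\tilde g(y)\big)\chi(z).$$
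The function $\psi$ is supported in $[-2,2]^d$. Its derivatives of orders $0,\dots,2d$ are bounded by $\delta(2d)^{O(d)}$. For large $C_1$, Lemma 4 gives $\|\tilde g-t1_Y\|_G\le1/4$. □

*Proof of Theorem 2* Order $X$ greedily. Choose $x_1$ arbitrarily, and let $x_i$ be a point farthest from $\{x_1,\dots,x_{i-1}\}$, at distance $r_i$. Put $r_1=\infty$ and $r_{m+1}=0$. The numbers $r_i$ are nonincreasing, and every point of $X$ is within $r_{k+1}$ of $\{x_1,\dots,x_k\}$.

Let $\gamma_{a,u}$ be crowded, with $r=a^{-1/2}$ and witnessing points $x,y$. Take the largest $k$ with $r_k>\delta r/4$. The points $x$ and $y$ are within $\delta r/4$ of two distinct points among $x_1,\dots,x_k$. If $x_i$ is the later of these two, then
$$\delta r/4<r_i\le3\rho r,\qquad\|x_i-u\|\le2\rho r.\tag{6}$$

Put $a_l=\big(1+\frac1{12d^2}\big)^l$ for $l\in\mathbb Z$. For fixed $i\ge2$, the values $a=r^{-2}$ allowed by (6) meet $O(d^2\ln(\rho/\delta))=O(d^3\ln2d)$ of the intervals $[a_l,a_{l+1})$. For each such pair $(i,l)$, take a net of mesh $1/(12\sqrt{a_ld})$ in the ball of radius $2\rho/\sqrt{a_l}$ about $x_i$. It can be chosen with at most $(1+48\rho\sqrt d)^d$ points.

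Let $H$ consist of the units $\gamma_{a_l,v}$ with $v$ in these nets, together with the functions $1_Y/\|1_Y\|_G$ for all clusters $Y$. Then $H\subset B_G$ and $\operatorname{card}H\le m(2d)^{Cd}$.

By Lemma 3, each crowded unit is within $G$-variation $1/2$ of an element of $H$. For any other unit, Lemma 5 applies, and there $\|t1_Y\|_G\le3/2$. In both cases the unit belongs to $\frac32B_H+\frac12B_G$. This set is compact, convex and symmetric, so it contains $B_G$. Comparing support functions gives $B_G\subseteq3B_H$.

For $G_0$, fix $u\in X$. Every value $\gamma_{a,u}(x)$ is nonincreasing in $a$. So the $l_1$-distance of two units centered at $u$ equals the difference of their sums over $X$, and these sums lie in $[1,m]$. Hence at most $2m$ units form a $1/2$-net in $l_1$ for all units centered at $u$. Let $H_0$ be the union of these nets. By (1), $B_{G_0}\subseteq B_{H_0}+\frac12B_{G_0}$, and we conclude as before. □

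## 5 Probabilistic lower bounds on variation

Put
$$b(G)=\frac m{\sqrt d\,\ln^22d},\qquad b(G_0)=\frac m{\ln^22m}.$$
We show that networks with variation below these levels compute few essentially different functions.

We use Maurey's lemma [1, 19] in the manner of Carl [5]. It states that if all elements of a set $S$ have Euclidean norm at most $\sigma$, then every point of $\operatorname{conv}S$ is within $\sigma/\sqrt n$ of an average of $n$ elements of $S$, with repetitions allowed.

**Theorem 3** *For every $\eta\in(0,1)$ there is $c>0$, depending only on $\eta$, with the following property. Let $X\subset\mathbb R^d$ with $\operatorname{card}X=m$, and let $\mathcal G$ be $G$ or $G_0$. Then the set*
$$\{\phi\in\mathcal F(X)\mid\|\phi\|_{\mathcal G}\le c\,b(\mathcal G),\ \|\phi\|\le2\sqrt m\}$$
*can be covered by at most $e^{\eta m}$ Euclidean balls of radius $\eta\sqrt m$.*

*Proof* In the case of $G_0$, we pass to the affine hull of $X$ and so assume $d\le m$. Choose $\theta\in(0,1)$ with $(1+8/\eta)^\theta\le e^{\eta/2}$, and take $V$, $\Lambda$ and $P$ from Sect. 3. Write $b=c\,b(\mathcal G)$.

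The components $\phi-P\phi$ lie in a ball of radius $2\sqrt m$ in a space of dimension at most $\theta m$. They are covered by at most $(1+8/\eta)^{\theta m}\le e^{\eta m/2}$ balls of radius $\eta\sqrt m/2$. It remains to do the same for the components $P\phi$.

Let $\mathcal H$ be the set given by Theorem 2 for $\mathcal G$. We have $\operatorname{card}\mathcal H\le me^D$ with $D\ge1$, where $D=O(d\ln2d)$ for $G$ and $D=O(\ln2m)$ for $G_0$. In both cases
$$\sqrt{\Lambda D}\le C\theta^{-1/2}\,m/b(\mathcal G).\tag{7}$$
Each $P\phi$ belongs to the convex hull of $S=3b\,P(\mathcal H\cup-\mathcal H)$. By (5), the elements of $S$ have norms at most $3b\sqrt\Lambda$.

Choose $\tau\in(0,1)$ with $\tau(5+\ln(1/\tau))\le\eta/2$, and let $n=\lfloor\tau m/D\rfloor$. Suppose first that $n\ge1$, so that $\tau m/(2D)\le n\le m$. The number of averages of $n$ elements of $S$ is at most
$$\Big(\frac{e(2me^D+n)}n\Big)^n\le\Big(\frac{6eDe^D}\tau\Big)^{\tau m/D}\le e^{\tau m(5+\ln(1/\tau))}\le e^{\eta m/2}.$$
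By Maurey's lemma, every $P\phi$ is within
$$3b\sqrt{\frac{2\Lambda D}{\tau m}}\tag{8}$$
of one of them. If $n=0$, then $D>\tau m$, and by (5) every $P\phi$ is within the distance (8) of zero. By (7), the quantity (8) is at most $\eta\sqrt m/2$ when $c$ is small enough in terms of $\eta$. □

Our main result follows.

**Theorem 4** *For every $\varepsilon\in(0,1)$ there is $c>0$, depending only on $\varepsilon$, with the following property. Let $X\subset\mathbb R^d$ with $\operatorname{card}X=m$, and let $f$ be a random function on $X$. Each of the following statements holds with probability at least $1-e^{-\varepsilon^2m/576}$.*

*(i) Every $\phi$ with $\|f-\phi\|^2\le(1-\varepsilon)\|f\|^2$ satisfies $\|\phi\|_G\ge\dfrac{c\,m}{\sqrt d\,\ln^22d}$.*

*(ii) Every $\phi$ with $\|f-\phi\|^2\le(1-\varepsilon)\|f\|^2$ satisfies $\|\phi\|_{G_0}\ge\dfrac{c\,m}{\ln^22m}$.*

*In particular, these bounds apply to the variations of $f$ itself.*

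*Proof* Apply Theorem 3 with $\eta=\varepsilon^2/576$. After discarding balls which miss the covered set, all centers $z$ satisfy $\|z\|\le3\sqrt m$. By (2), the probability that $\langle f,z\rangle\ge\varepsilon m/4$ for some center is at most
$$e^{\eta m}e^{-\varepsilon^2m/288}=e^{-\varepsilon^2m/576}.$$

Suppose this event does not occur, and let $\|\phi\|_{\mathcal G}\le c\,b(\mathcal G)$. If $\|\phi\|>2\sqrt m$, then $\|f-\phi\|>\|f\|$. Otherwise $\phi$ lies in one of the balls, and $\langle f,\phi\rangle<\varepsilon m/4+\eta m<\varepsilon m/2$. Then
$$\|f-\phi\|^2\ge m-2\langle f,\phi\rangle>(1-\varepsilon)m.\qquad□$$

The theorem extends to other radial units. Call a continuous function $\varphi$ with $\varphi(0)=1$ *admissible* if the kernel $\varphi(\|x-y\|)$ is positive semidefinite in every dimension. By Schoenberg's theorem [20], this means that $\varphi(r)=\int e^{-ar^2}d\nu(a)$ for a probability measure $\nu$ on $[0,\infty)$. Such a unit lies in $B_G$, and in $B_{G_0}$ if its center is in $X$. Laplace, Matérn and inverse multiquadric units of all widths are examples.

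**Corollary 1** *With the constant and probability of Theorem 4, every network $\phi(x)=\sum_iw_i\varphi_i(\|x-u_i\|)$ with admissible profiles $\varphi_i$ and $\|f-\phi\|^2\le(1-\varepsilon)\|f\|^2$ satisfies*
$$\|w\|_1\ge\frac{c\,m}{\sqrt d\,\ln^22d}.$$

For example, on $\{0,1\}^d$ such networks need output weights of $l_1$-norm $\Omega(2^d/(\sqrt d\ln^22d))$ for almost every classification task. Signum perceptron networks compute every such task with norm at most $(d+1)2^{d/2}$. Indeed, the Walsh coefficients have $l_1$-norm at most $2^{d/2}$, and each parity has variation at most $d+1$ (cf. [12]). Up to factors polynomial in $d$, the two types of units thus differ quadratically on almost all tasks.

## 6 Construction of networks with small output weights

By (1), all functions of norm $\sqrt m$ have both variations at most $m$. So Theorem 4(i) gives the exact order on every domain of a fixed dimension, and Theorem 4(ii) is within a factor $O(\ln^22m)$ of the truth on every domain.

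The factor $\sqrt d$ in (i) is necessary. Our example is made of separated simplices; the corresponding phenomenon for kernel coresets appears in [18].

**Theorem 5** *For all $m\ge d\ge1$ there is $X\subset\mathbb R^d$ with $\operatorname{card}X=m$ such that every $f\in\mathcal F(X)$ with $\|f\|=\sqrt m$ satisfies $\|f\|_G\le6m/\sqrt d$.*

*Proof* Let $X$ consist of $k=\lceil m/d\rceil$ groups, the $j$th being a subset of $\{z_j+e_1,\dots,z_j+e_d\}$. Here $e_i$ are the standard basis vectors, and the points $z_j$ are far apart.

Write the restriction $f_j$ of $f$ to the $j$th group, padded with zeros, as $\|f_j\|v$ with a unit vector $v\in\mathbb R^d$. Define $u\in\mathbb R^d$ by $\sinh2u_i=v_i$. Then $\|u\|\le1/2$ and
$$\gamma_{1,z_j+u}(z_j+e_i)-\gamma_{1,z_j-u}(z_j+e_i)=2e^{-1-\|u\|^2}v_i.$$
So two units represent $f_j$ on its group, with output weights of $l_1$-norm at most $e^{5/4}\|f_j\|\le3.5\|f_j\|$. By the Cauchy–Schwarz inequality, the sum $\phi$ of these networks has output weights of $l_1$-norm at most $3.5\sqrt{km}$.

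Place the points $z_j$ so far apart that every unit $\gamma_{1,z}$ with $\|z-z_j\|\le1/2$ is at most $1/(7m)$ on all other groups. Then $\|f-\phi\|_1\le0.5\sqrt{km}$. By (1) and $k\le2m/d$,
$$\|f\|_G\le4\sqrt{km}\le6m/\sqrt d.\qquad□$$

Theorem 4 does not extend to units with a separate width in each coordinate. Let $G_{\rm ax}$ be the dictionary of functions $\exp(-\sum_ia_i(x_i-u_i)^2)$ with $a_i>0$ and $u\in\mathbb R^d$. On the Boolean cube, its exponent can be found exactly. The argument tensorizes a two-dimensional calculation, as in the analysis of the discrepancy of subcubes in [15].

**Proposition 2** *There is an absolute constant $c>0$ such that a random function $f$ on $\{0,1\}^d$ satisfies*
$$\frac cd\,(2+\sqrt3)^d\le\mathbb E\|f\|_{G_{\rm ax}}^2\le(2+\sqrt3)^d.$$

*Proof* Each unit is a tensor product of vectors from $[0,1]^2$. It is therefore a convex combination of zero and of the $3^d$ indicators of subcubes, which are the tensor products of $(1,1)$, $(1,0)$ and $(0,1)$. Conversely, these indicators are limits of units. So we may replace $G_{\rm ax}$ by the set of subcube indicators $s$.

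For the upper bound, choose the factors of $s$ independently, with probabilities $p$, $(1-p)/2$, $(1-p)/2$, where $p=2/\sqrt3-1$. Then $\Sigma=\mathbb E_s\,ss^T$ is the $d$th tensor power of a matrix with eigenvalues $(1+3p)/2$ and $(1-p)/2$. Hence
$$\operatorname{tr}\Sigma^{-1}=\Big(\frac2{1+3p}+\frac2{1-p}\Big)^d=(2+\sqrt3)^d.$$
From $f=\mathbb E_s\langle\Sigma^{-1}f,s\rangle s$ we get
$$\|f\|_{G_{\rm ax}}^2\le\mathbb E_s\langle\Sigma^{-1}f,s\rangle^2=\langle f,\Sigma^{-1}f\rangle.$$
The right-hand side has expectation $\operatorname{tr}\Sigma^{-1}$.

For the lower bound, let $T_1$ have the eigenvalue $1/\sqrt2$ on $(1,1)$ and the eigenvalue $\sqrt{3/2}$ on $(1,-1)$. Put $T=T_1^{\otimes d}$. Then $\operatorname{tr}T=(2+\sqrt3)^{d/2}$, and $\|Ts\|=1$ for every $s$. By (2) and a union bound, $Z=\max_s|\langle f,Ts\rangle|$ satisfies $\mathbb EZ^2=O(d)$. Since $\langle f,Tf\rangle\le Z\|f\|_{G_{\rm ax}}$, the Cauchy–Schwarz inequality gives
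$$(\operatorname{tr}T)^2\le\mathbb EZ^2\cdot\mathbb E\|f\|_{G_{\rm ax}}^2.\qquad□$$

As $\frac12\log_2(2+\sqrt3)<0.95$, the typical variation with respect to $G_{\rm ax}$ on the cube is $O(m^{0.95})$.

## 7 Discussion

We determined, up to logarithmic factors, how far the probabilistic bound of [9] can be raised for isotropic Gaussian units. Its exponent $1/2$ can be replaced by $1$ in every fixed dimension and on the Boolean cube, even when all centers and widths are optimized. For a typical function on any domain, this optimization saves at most a factor $O(\sqrt d\ln^22d)$ over a table of values. On suitable domains, it does save a factor of order $\sqrt d$.

The counting argument misses this because it compares the target with single units. Wide units do correlate with a random function. By Theorem 1, however, units of all widths lie close to one subspace of dimension at most $\theta m$, which contains only a small part of a random function.

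Theorem 3 is deterministic, so it also applies to the non-uniform distributions raised in [9]. Suppose that a distribution of targets of norm $\sqrt m$ gives mass at most $e^{-2\eta m}$ to every ball of radius $\eta\sqrt m$. Then the variation exceeds $c(\eta)\,b(\mathcal G)$ with probability at least $1-e^{-\eta m}$.

Our bounds concern the $l_1$-norm of output weights. They constrain the number of units only together with a bound on the individual weights. We do not know whether the logarithmic factors in Theorems 1 and 4 can be removed.

## References

1. Barron AR (1993) Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans Inf Theory 39:930–945
2. Bengio Y, Delalleau O, Le Roux N (2006) The curse of highly variable functions for local kernel machines. In: Advances in neural information processing systems, vol 18, pp 107–114
3. Bozzai R, Rothvoss T (2023) Stronger coreset bounds for kernel density estimators via chaining. arXiv preprint
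4. Buscemi F, Das S, Wilde MM (2016) Approximate reversibility in the context of entropy gain, information gain, and complete positivity. Phys Rev A 93:062314
5. Carl B (1985) Inequalities of Bernstein–Jackson-type and the degree of compactness of operators in Banach spaces. Ann Inst Fourier 35:79–118
6. Joshi S, Kommaraju RV, Phillips JM, Venkatasubramanian S (2011) Comparing distributions and shapes using the kernel distance. In: Proceedings of the 27th symposium on computational geometry
7. Junge M, Xu Q (2007) Noncommutative maximal ergodic theorems. J Am Math Soc 20:385–439
8. Kainen PC, Kůrková V, Sanguineti M (2009) Complexity of Gaussian-radial-basis networks approximating smooth functions. J Complex 25:63–74
9. Kůrková V (2018) Limitations of shallow networks representing finite mappings. Neural Comput Appl. https://doi.org/10.1007/s00521-018-3680-1
10. Kůrková V, Sanguineti M (2016) Model complexities of shallow networks representing highly varying functions. Neurocomputing 171:598–604
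11. Kůrková V, Sanguineti M (2017) Probabilistic lower bounds for approximation by shallow perceptron networks. Neural Netw 91:34–41
12. Kůrková V, Savický P, Hlaváčková K (1998) Representations and rates of approximation of real-valued Boolean functions by neural networks. Neural Netw 11:651–659
13. Levine L, Peres Y (2009) Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. Potential Anal 30:1–27
14. Matoušek J (1999) Geometric discrepancy. Springer, Berlin
15. Matoušek J, Nikolov A, Talwar K (2020) Factorization norms and hereditary discrepancy. Int Math Res Not 2020:751–780
16. Meyer Y (1992) Wavelets and operators. Cambridge University Press, Cambridge
17. Phillips JM (2013) ε-samples for kernels. In: Proceedings of the 24th ACM–SIAM symposium on discrete algorithms. arXiv:1112.4105
18. Phillips JM, Tai WM (2020) Near-optimal coresets of kernel density estimates. Discrete Comput Geom 63:867–887
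19. Pisier G (1981) Remarques sur un résultat non publié de B. Maurey. In: Séminaire d'analyse fonctionnelle 1980–1981. École Polytechnique, Palaiseau
20. Schoenberg IJ (1938) Metric spaces and completely monotone functions. Ann Math 39:811–841
21. Stein EM, Strömberg JO (1983) Behavior of maximal functions in $\mathbb R^n$ for large $n$. Ark Mat 21:259–269
22. Tai WM (2022) Optimal coreset for Gaussian kernel density estimation. In: Proceedings of the 38th symposium on computational geometry
23. Yeadon FJ (1977) Ergodic theorems for semifinite von Neumann algebras I. J Lond Math Soc (2) 16:326–332
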